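# How many operating points does a common descent need? Off-design guarantees in multi-point optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A design with $n$ variables is optimized at $m$ operating points, drawn independently from an unknown distribution, along a path on which the $m$ costs decrease together. We bound the fraction of *all* operating conditions for which the cost fails to decrease. The costs are smooth, have gradients of norm at most $G$, and become convex after addition of $\frac c2\|x\|^2$. The path must reach Pareto stationarity to a tolerance $\eta\le G/6$, or reduce every sampled cost by $\Delta$.

In Part A, we prove that, for $n\ge2$, the smallest worst-case expected fraction of costs that are not monotone along the whole path is of order
$$\min\Big\{1,\ \frac1m\min\Big\{n,\frac{G^2}{\eta^2}\Big\}\Big(1+\frac{c\Delta}{\eta^2}\Big)\Big\}.$$
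The upper and lower bounds agree up to an absolute constant when $n\ge G^2/\eta^2$, and up to one logarithmic factor otherwise. A lazy variant of the Multiple-Gradient Descent Algorithm (MGDA) attains the dimension-free bound.

In Part B, we treat the unmodified MGDA, with convex costs and small steps. Its final design improves on the initial one outside a fraction $\min\{n,G^4/\eta^4\}/m$ of the conditions, up to constants and logarithms. The exponent 4 cannot be lowered in a bound independent of the smoothness constant.

**Key-words:** multi-point optimization, descent direction, Pareto stationarity, scenario approach, sample compression

# Part A: The optimal number of operating points

**Overview:** The off-design risk of a descent path is defined first. Two methods are then constructed whose entire path is determined by a small subset of the operating points, and this property bounds their risk. A final test-case gives a lower bound valid for all methods.

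## 1 Introduction and hypotheses

**Origin of the question.** MGDA [2, 3] moves the design against the element of minimum norm in the convex hull of the gradients. Désidéri and Duvigneau [1] applied it to 20 averaged values of a time-periodic drag, and found afterwards that all 800 instantaneous values had decreased.

Such an outcome cannot be taken for granted. Drela [4] observed that optimized airfoils exploit the sampled operating points at the expense of the others, unless the points are about as numerous as the design variables. Li, Huyse and Padula [5] supported this rule for weighted sums, and reported that a common descent direction works with far fewer points. We ask how many points a common descent needs when they are sampled at random.

**Notations.** An operating condition $\xi$ has law $P$ and cost function $f_\xi:\mathbb R^n\to\mathbb R$. The sample $\xi_1,\dots,\xi_m$ consists of independent draws, and $f_j=f_{\xi_j}$. The starting design $x_0$ is fixed. Norms are Euclidean, $C$ denotes absolute constants, and all maps are assumed measurable.

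**Hypothesis 1.** There are constants $G,L>0$ and $0\le c\le L$ such that, for every $\xi$:

- $\|\nabla f_\xi\|\le G$;
- $\nabla f_\xi$ is $L$-Lipschitz;
- $f_\xi+\frac c2\|x\|^2$ is convex.

Thus $c$ is a convexity-fix constant in the sense of [1]. The value $c=0$ means that the costs are convex, and $c=L$ imposes no convexity at all.

Let $\omega^\star(x)$ be the element of minimum norm in the convex hull of the $\nabla f_j(x)$. It is continuous in $x$, and is characterized within the hull by
$$\nabla f_j(x)\cdot\omega^\star\ge\|\omega^\star\|^2\qquad(\forall j).\tag{1}$$
The design $x$ is *$\eta$-stationary* if $\|\omega^\star(x)\|\le\eta$.

**Definition 1 (Complete path, method).** Fix $\eta,\Delta>0$. A *path* is a finite polygonal line $\gamma$ starting at $x_0$, parameterized by arc length. It is *complete* if its endpoint is $\eta$-stationary, or if it reduces every sampled cost by at least $\Delta$. A *method* assigns a complete path to every sample. It may be randomized, and may use the constants and full knowledge of the sampled functions.

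If no design reduces all the sampled costs by $\Delta$, a complete path necessarily ends at an $\eta$-stationary design.

**Definition 2 (Off-design risk).** A function $f$ *descends* along $\gamma$ if $(f\circ\gamma)'\le-\eta/4$ away from the vertices. Set
$$V(\gamma)=P\{\xi: f_\xi\circ\gamma\text{ is not non-increasing}\},$$
$$V^+(\gamma)=P\{\xi: f_\xi\text{ does not descend along }\gamma\}.$$

Clearly $V\le V^+$. The upper bound is proved for $V^+$, and the lower bound for $V$.

**Theorem 1 (Optimal off-design risk).** Let $n\ge2$, $0<\eta\le G/6$, $\Delta>0$, and
$$\Lambda=\ln\Big(64\,\frac G\eta\Big(1+\frac{8L\Delta}{\eta^2}\Big)\Big).$$

(i) There is a deterministic method with the following property. Under Hypothesis 1, every sampled cost descends along its path $\gamma$ and, for every $P$ and $\beta\in(0,1)$, with probability at least $1-\beta$,
$$V^+(\gamma)\le\frac Cm\left[\min\Big\{\frac{G^2}{\eta^2},\,n\Lambda\Big\}\Big(1+\frac{c\Delta}{\eta^2}\Big)+\ln\frac1\beta\right].$$

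(ii) For every method and every $m$, there are a finite family satisfying Hypothesis 1 and a law $P$ such that
$$\mathbb E\,V(\gamma)\ge\frac1C\min\left\{1,\ \frac1m\min\Big\{\frac{G^2}{\eta^2},\,n\Big\}\Big(1+\frac{c\Delta}{\eta^2}\Big)\right\}.$$

For convex costs, the bound $G^2/(\eta^2m)$ involves neither the dimension, the smoothness constant, nor the length of the path. It is the order already required to choose one direction for linear costs in large dimension.

**Earlier work.** For linear costs, a common descent direction is a separating hyperplane. The orders $n/m$ and $G^2/(\eta^2m)$ are then known from the theory of the perceptron and of support vector machines [9, 11].

The scenario approach gives the order $n/m$ for the solution of one convex program [6], and a posteriori bounds for nonconvex programs [7]. Lauer [8] obtains dimension-free bounds for constraints built from bounded feature maps. These a priori bounds concern a single design. Applied to each iteration of a descent method, they are multiplied by the number of iterations. The generalization theory of [10] concerns a fixed list of objectives estimated from data, whereas here the objectives themselves are sampled.

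## 2 Two constructions and their properties

### 2.1 Paths determined by few operating points

Write $\gamma(I)$ for the path produced by a deterministic method from the costs indexed by a finite set $I$ of integers.

**Definition 3 (Support size).** A method has *support size* $N\in\mathbb N$ if, for every $I$:

- each $f_j$, $j\in I$, descends along $\gamma(I)$;
- there is a nonempty $B\subset I$ with $|B|\le N$ such that $\gamma(I')=\gamma(I)$ whenever $B\subset I'\subset I$.

The next proposition is the stable compression bound of Bousquet, Hanneke, Moran and Zhivotovskiy [9]. Their argument is recalled for completeness.

**Proposition 1 (Sampling bound).** For a method of support size $N$, with probability at least $1-\beta$,
$$V^+(\gamma)\le\frac{6N+4\ln(1/\beta)}m.$$

*Proof:* We may assume $m\ge2N$. Fix $2N$ disjoint blocks of $\lfloor m/2N\rfloor$ indices. At least $N$ blocks miss $B$. Hence $\gamma=\gamma(I')$, where $I'$ is the complement of some $N$ blocks, and all the removed costs descend along $\gamma(I')$.

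There are at most $4^N$ such sets $I'$. For each of them, at least $m/4$ costs are removed, and they are independent of $\gamma(I')$. The probability that $V^+(\gamma)>t$ is therefore at most $4^Ne^{-tm/4}$. ∎

### 2.2 The lazy MGDA

The method keeps its weights as long as they provide a good common descent direction. Its state consists of a design $x$, convex weights $\alpha$, and a certified reduction $\Gamma$. Initially $x=x_0$, $\Gamma=0$, and $\alpha$ is concentrated on the smallest index. Set $\tau=1/(4L)$.

**Iteration.** Compute $v=\sum_j\alpha_j\nabla f_j(x)$, and perform the first applicable action.

1. *Stop* if $\|v\|\le\eta$ or $\Gamma\ge\Delta$.
2. *Correction.* If $\nabla f_j(x)\cdot v<\frac12\|v\|^2$ for some $j$, take the smallest such $j$. Mix $\alpha$ with the unit mass at $j$ so that $v$ becomes the element of minimum norm of the segment $[v,\nabla f_j(x)]$.
3. *Design step.* Replace $x$ by $x-\tau v$, and $\Gamma$ by $\Gamma+\frac14\tau\|v\|^2$.

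The correction is the step of Gilbert [12] and Wolfe [13], and at a fixed design it is counted as in Novikoff's theorem [11]. The additional observation is that, for convex costs, design steps never undo the progress made by the corrections.

**Proposition 2 (Dimension-free support size).** Under Hypothesis 1, with $\eta\le G$, the lazy MGDA terminates with a complete path. Its support size is at most
$$\frac{4G^2}{\eta^2}\Big(1+\frac{8c\Delta}{\eta^2}\Big).$$

*Proof:* During a design step, for $0\le t\le\tau$ and every $j$,
$$\nabla f_j(x-tv)\cdot v\ge\big(\tfrac12-Lt\big)\|v\|^2\ge\tfrac14\|v\|^2.$$
Since $\|v\|>\eta$, every $f_j$ descends, and its total reduction is at least $\Gamma$. The number of design steps is finite. Since $\|\omega^\star\|\le\|v\|$, the path is complete when the iteration stops.

We follow the quantity $\Phi=\|v\|^{-2}$. Consider a correction by $g=\nabla f_j(x)$ that produces $v_+\ne0$. Put $w=v/\|v\|^2$ and $w_+=v_+/\|v_+\|^2$. Property (1), applied to the segment, gives $v\cdot w_+\ge1$ and $g\cdot w_+\ge1$. The first inequality means $w\cdot(w_+-w)\ge0$. The second, with $g\cdot w<\frac12$, gives $\|w_+-w\|\ge1/(2G)$. Therefore
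$$\Phi_+=\|w_+\|^2\ge\|w\|^2+\|w_+-w\|^2\ge\Phi+\frac1{4G^2}.\tag{2}$$

Now consider a design step, and let $f_\alpha=\sum_j\alpha_jf_j$. The map $x\mapsto x-\tau\nabla f_\alpha(x)$ is $(1+c\tau)$-Lipschitz, because the Hessians of the mollifications of $f_\alpha$ lie between $-cI$ and $LI$. Applying this map to $x$ and to $x-\tau v$ gives $\|v_+\|\le(1+c\tau)\|v\|$. Hence
$$\Phi_+\ge\Phi-\frac{2c\tau}{\|v\|^2}\ge\Phi-\frac{8c}{\eta^4}(\Gamma_+-\Gamma).\tag{3}$$

Initially $\Phi\ge G^{-2}$. Just before the $k$-th correction, $\Phi<\eta^{-2}$ and $\Gamma<\Delta$. Summing (2) and (3) gives
$$\frac{k+3}{4G^2}\le\frac1{\eta^2}+\frac{8c\Delta}{\eta^4}.$$
This bounds the number of corrections and proves termination.

Let $B$ consist of the initial index and the indices used in corrections. Its size obeys the stated bound. If indices outside $B$ are deleted, a test that succeeded still succeeds, and a test that failed still selects the same index. The run is thus unchanged. ∎

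**Remark 1.** Proposition 2 is deterministic. It applies, for instance, to all the time-steps of an unsteady simulation. Full gradients are needed only for the indices in $B$. The other costs enter through one directional derivative per test.

### 2.3 Descent toward centroids

The second method is a monotone version of the centre-of-gravity method [14]. It is designed to economize operating points, and no claim is made about its arithmetic cost. We use Grünbaum's theorem [15]: a half-space whose boundary contains the centroid of a convex body holds at most a fraction $1-1/e$ of its volume. By separation, the same bound holds for any convex subset that excludes the centroid.

Set
$$r=\min\Big\{\frac\eta{8c},\frac{4\Delta}\eta\Big\},\qquad \kappa=\frac{3\eta}8,\qquad N_1=\lceil3n\Lambda\rceil,$$
with $\eta/0=\infty$. The method works in epochs. An epoch starting at $\bar x$ uses the convex functions $f_j^+=f_j+\frac c2\|x-\bar x\|^2$. It also maintains an open convex set $\mathcal K$, initially the ball of centre $\bar x$ and radius $2r$.

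**Iteration.** Let $z$ be the centroid of $\mathcal K$. Move from the current design toward $z$, in the unit direction $u$. Halt at the first point $x'$ where one of the following holds, and apply the first applicable case.

1. If $\|x'-\bar x\|=r$, the epoch is *completed*, and a new one starts at $x'$.
2. If $x'=z$, let $j$ be the smallest index.
3. If $\nabla f_j^+(x')\cdot u\ge-\kappa$ for some $j$, take the smallest such $j$.

In cases 2 and 3, *cut* $\mathcal K$ by intersecting it with the convex cone
$$\{y:\ \nabla f_j^+(x')\cdot(y-x')+\kappa\|y-x'\|<0\}.\tag{4}$$
The method stops when $\mathcal K$ is empty, when one epoch has made $N_1$ cuts, or when $\lceil4\Delta/(\eta r)\rceil$ epochs have been completed.

**Proposition 3 (Support size in dimension $n$).** Under Hypothesis 1, with $\eta\le G$, this path is complete. The support size is at most $N_1(1+32c\Delta/\eta^2)+1$.

*Proof:* Along the path of an epoch, each $f_j^+$ decreases at rate at least $\kappa$, and $\|\nabla f_j^+-\nabla f_j\|\le cr\le\eta/8$. Hence each $f_j$ descends. A completed epoch reduces every cost by at least $\eta r/4$, so the last stopping rule gives a complete path. There are at most $1+32c\Delta/\eta^2$ epochs.

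Suppose that the method stops at $x$ by one of the other two rules, and that $x$ is not $\eta$-stationary. By (1), the unit vector $u=-\omega^\star/\|\omega^\star\|$ satisfies $\nabla f_j^+(x)\cdot u\le-7\eta/8$ for every $j$. Let $\rho=\min\{r/2,\eta/(4L)\}$, and consider the points
$$y=x+\rho(u+b),\qquad\|b\|\le\eta/(16G).$$
They lie in the initial ball of the epoch. Since $\|\nabla f_j^+(x)\|\le2G$ and $\nabla f_j^+$ is $2L$-Lipschitz,
$$f_j^+(y)-f_j^+(x)+\kappa\|y-x\|\le\eta\rho\Big(-\frac34+\frac14\Big(\frac{17}{16}\Big)^2+\frac38\cdot\frac{17}{16}\Big)<0.$$
Every earlier point $x'$ of the epoch satisfies $f_j^+(x)+\kappa\|x-x'\|\le f_j^+(x')$. Adding the two inequalities gives
$$f_j^+(y)+\kappa\|y-x'\|<f_j^+(x').$$
By convexity, $y$ belongs to every cone (4) of the epoch.

Thus $\mathcal K$ contains a ball of radius $\rho\eta/(16G)\ge2re^{-\Lambda}$, and retains at least a fraction $e^{-n\Lambda}$ of its initial volume. In particular it is not empty, so $N_1$ cuts were made. Each cut excluded the current centroid. The remaining fraction is therefore at most $(1-1/e)^{N_1}<e^{-n\Lambda}$, a contradiction.

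Finally, let $B$ contain the smallest index and all indices used in cuts. Deleting other indices changes no halting point and no selected index. ∎

Theorem 1(i) follows from Proposition 1, applied to whichever of the two methods has the smaller support bound.

## 3 A lower bound for all methods

We use the classical device of rare conditions carrying independent signs [16]. Nonconvexity allows the same design variables to serve repeatedly.

**Test-case 1: Successive rare conditions.** Set
$$d=\min\Big\{n-1,\Big\lfloor\frac{G^2}{36\eta^2}\Big\rfloor\Big\},\qquad Q=\max\Big\{1,\Big\lceil\frac{c\Delta}{60\eta^2}\Big\rceil\Big\},\qquad N=Qd.$$
The variables are $(s,y)\in\mathbb R\times\mathbb R^d$, any others being ignored, and $x_0=0$. Put $s_1=0$ and $s_k=12\eta(k-1)/c$ for $2\le k\le Q$. Then $0\le s_k<\Delta/(5\eta)$. Let $\psi_k(0)=0$ and
$$\psi_k'(s)=\max\{0,\,6\eta-c|s-s_k|\}.$$
For independent uniform signs $\sigma_{ki}$ ($k\le Q$, $i\le d$), define
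$$F_0=-5\eta s,\qquad F_{ki}=-5\eta s+\psi_k(s)-\tfrac G2\,\sigma_{ki}\,y_i.$$
Hypothesis 1 holds. Each $F_{ki}$ receives probability $p=1/(2\max\{N,m\})$. The function $F_0$ receives the remaining probability, which is at least $\frac12$.

*Proof of Theorem 1(ii):* No design is $\eta$-stationary. Indeed, at a given $s$, at most one $k$ has $\psi_k'(s)>0$. Take this $k$, or any $k$ if there is none, and put
$$u=\big(1,\ \tfrac{6\eta}G\sigma_{k1},\dots,\tfrac{6\eta}G\sigma_{kd}\big).$$
Then $\|u\|\le\sqrt2$, and every function of the family has derivative at most $-2\eta$ along $u$. Hence $\|\omega^\star\|\ge\sqrt2\,\eta$.

If $F_0$ is sampled, a complete path must therefore end at $s\ge\Delta/(5\eta)$. For each $k$, consider the last time at which $s=s_k$. The path leaves this point in a direction $(s',y')$ with $s'>0$, and the right derivative of $F_{ki}$ is
$$\eta s'-\tfrac G2\,\sigma_{ki}\,y_i'.$$
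If $F_{ki}$ is not sampled, $\sigma_{ki}$ is independent of the path. This derivative is then positive with probability at least $\frac12$.

The probability that $F_{ki}$ is absent and $F_0$ present is at least $(1-p)^m/2\ge\frac14$. On average over the signs,
$$\mathbb E\,V(\gamma)\ge\frac{Np}8=\frac1{16}\min\Big\{1,\frac Nm\Big\}.$$
Some choice of signs attains this bound. Since $d\ge\min\{n,G^2/\eta^2\}/72$ and $Q\ge(1+c\Delta/\eta^2)/61$, the result follows. ∎

**Remark 2.** When $c=0$, these functions are linear. The same argument, applied to the endpoint, gives the same lower bound for the probability that the final cost exceeds the initial one.

# Part B: The unmodified MGDA

**Overview:** The classical algorithm recomputes its weights at every iteration, so its path may depend on every sampled condition. For convex costs, we show that its iterates can nevertheless be approximated using few conditions. This gives a dimension-free guarantee with exponent 4 instead of 2. A test-case then shows that the loss is real.

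## 4 Off-design improvement for convex costs

In this part $c=0$, and the iteration is
$$x_{k+1}=x_k-\tau_k\,\omega^\star(x_k),\qquad0<\tau_k\le1/L.\tag{5}$$
It stops at the first $\eta$-stationary iterate. Let $T_k=\sum_{i<k}\tau_i$. By (1) and smoothness, up to and including the last iterate,
$$f_j(x_k)\le f_j(x_0)-\tfrac12T_k\eta^2\qquad(\forall j).\tag{6}$$

**Theorem 2 (The exponent of MGDA is 4).**

(i) Assume Hypothesis 1 with $c=0$. Fix $0<\eta\le G$, $T_0>0$, an integer $J\ge1$ and $\beta\in(0,1)$. With probability at least $1-\beta$, every iterate of (5) with $k\ge1$ and $T_0\le T_k<2^JT_0$ satisfies
$$P\Big\{\xi: f_\xi(x_k)>f_\xi(x_0)-\frac{T_k\eta^2}{12}\Big\}\le\frac Cm\left[\min\Big\{\frac{G^4}{\eta^4}\ln(2m),\ n\ln\frac{2G}\eta\Big\}+\ln\frac J\beta\right].$$

(ii) Suppose that $n$, $m$ and $G/\eta$ exceed an absolute constant. There are a finite family of $C^\infty$ functions, satisfying Hypothesis 1 with $c=0$ and some $L$, and a law $P$, with the following property. For every sufficiently small constant step, (5) stops, with probability at least $9/10$, at a design $x$ such that
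$$P\{\xi: f_\xi(x)>f_\xi(x_0)\}\ge\frac1C\min\Big\{1,\ \frac1m\min\Big\{\frac{G^4}{\eta^4},\,n\Big\}\Big\}.$$

In (i), $T_0$ is a reference time fixed in advance. In (ii), $L$ and the admissible steps depend on $n$, $m$, $G$ and $\eta$.

The upper bound rests on a nonlinear form of Maurey's sampling argument [17]. It uses the fact that convex gradient steps are non-expansive, as the stability analysis of [18] does. Here, however, the weights may depend on the sample in any way.

Given $h>0$, a *word* is a sequence of indices divided into consecutive batches. It defines a design $\hat x$ as follows. Start at $x_0$ and, for each batch, subtract $h$ times the sum of the corresponding gradients, all evaluated at the current point.

**Proposition 4 (Sparse approximation of a trajectory).** Assume Hypothesis 1 with $c=0$. Let $x_{i+1}=x_i-\tau_i\sum_j\alpha_{ij}\nabla f_j(x_i)$, with arbitrary convex weights and $0<\tau_i\le1/L$. For every $h>0$ and $k\ge1$, there is a word of length at most $3T_k/h$ such that
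$$\|\hat x-x_k\|^2\le3hT_kG^2.$$

*Proof:* Regard the sample, the weights and the steps as fixed. Let $\pi_{ij}$ be independent Poisson variables of means $\tau_i\alpha_{ij}/h$. Set $\hat x_0=x_0$ and
$$\hat x_{i+1}=\hat x_i-h\sum_j\pi_{ij}\nabla f_j(\hat x_i).$$
The map $A_i(x)=x-\tau_i\sum_j\alpha_{ij}\nabla f_j(x)$ is 1-Lipschitz, and $x_{i+1}=A_i(x_i)$. Given $\hat x_i$, the vector $\hat x_{i+1}$ has mean $A_i(\hat x_i)$ and total variance at most $h\tau_iG^2$. Hence
$$\mathbb E\|\hat x_{i+1}-x_{i+1}\|^2\le\mathbb E\|\hat x_i-x_i\|^2+h\tau_iG^2.$$
The final mean square error is thus at most $hT_kG^2$. After empty batches are deleted, $\hat x_k$ is given by a word of mean length $T_k/h$. By Markov's inequality, some realization exceeds neither bound by more than a factor 3. ∎

*Proof of Theorem 2(i):* Fix one of the $J$ values $T=2^iT_0$, $0\le i<J$, and consider the iterates with $T\le T_k<2T$. Say that $\xi$ *accepts* a design $\hat x$ if
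$$f_\xi(\hat x)\le f_\xi(x_0)-T\eta^2/3.$$
Suppose that
$$\|\hat x-x_k\|\le T\eta^2/(6G).\tag{7}$$
By (6), all sampled conditions accept $\hat x$. Moreover, every $\xi$ that accepts $\hat x$ satisfies
$$f_\xi(x_k)\le f_\xi(x_0)-T\eta^2/6\le f_\xi(x_0)-T_k\eta^2/12.$$
It therefore suffices to find $\hat x$ in a small list, and to bound its probability of rejection.

For the first list, take $N_0=\lceil216\,G^4/\eta^4\rceil$ and $h=T/N_0$. Proposition 4 gives (7) with a word of length at most $N=6N_0$. There are at most $(2m+1)^N$ such words. The design of a fixed word is independent of the conditions that the word does not name, and there are at least $m-N$ of them. As in [19], the probability that some word is accepted by the whole sample but has rejection probability greater than $t$ is at most
$$(2m+1)^Ne^{-t(m-N)}.$$
We may assume $m\ge2N$, since the corresponding bound is otherwise trivial.

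For the second list, take a fixed net, of mesh (7), in the ball of centre $x_0$ and radius $2GT$. It has at most $(1+24G^2/\eta^2)^n$ points. The corresponding probability is at most $(1+24G^2/\eta^2)^ne^{-tm}$.

Choose the better list, and sum over the $J$ values of $T$. ∎

## 5 Sharpness of the exponent

Convex examples in which a code or the iterate records the sample appear in [20, 21], for minimizers and for gradient descent on an average. Here the steps are arbitrarily small, and the recording is done by the weights of MGDA. The mechanism has three stages:

1. The sample is written in a first group of variables. Two samples may leave almost identical records.
2. This record is read, and an error-correcting codeword of small amplitude is written in a second group.
3. The codeword is read and rewritten in a third group, with an amplitude large enough to harm every unsampled condition.

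A cost reads a record while MGDA needs no weight on it. The value read determines only the time at which that cost becomes active.

### 5.1 Two tools

**Proposition 5 (Motion driven by a clock).** In coordinates $(s,y)$, consider gradients $g_0=(-e,0)$, with $e>0$, and $g_j=(-e+\delta_j,p_j)$. Suppose that the system $p_j\cdot v\le-\delta_j$ $(\forall j)$ is feasible. Write its solution of minimum norm as $v=-\sum_j\lambda_jp_j$, where $\lambda_j\ge0$ and $\lambda_j(p_j\cdot v+\delta_j)=0$. If $e\sum_j\lambda_j\le1$, then
$$\omega^\star=-\frac e{1+\|v\|^2}\,(1,v).$$

*Proof:* Let $t=e/(1+\|v\|^2)$. Give $g_j$ the weight $t\lambda_j$, and $g_0$ the remaining weight, which is nonnegative. Since $\sum_j\lambda_j\delta_j=\|v\|^2$, this convex combination equals $-t(1,v)$. Its scalar product with each gradient is at least $te$, which is its squared norm. Thus (1) holds. ∎

**Smooth maximum.** For $\zeta>0$, let
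$$M(a_1,\dots,a_l)=\mathbb E\max_i(a_i+\zeta U_i),$$
where the $U_i$ are independent and have a smooth even density supported in $[-\frac12,\frac12]$. The function $M$ is convex, nondecreasing and $C^\infty$, with bounded Hessian. It satisfies $\max_i a_i\le M\le\max_i a_i+\zeta$. Its gradient is a probability vector, supported on the arguments that are within $\zeta$ of the maximum. If one argument exceeds all others by $\zeta$, then $M$ equals that argument.

The parameter $\zeta$ is chosen last. The symbol $o(1)$ refers to $\zeta\to0$, all other parameters being fixed.

### 5.2 Test-case 2: A convex family that records its sample

**Parameters.** By scaling, take $G=1$, and put $\varepsilon=2\eta$. Let
$$N=\min\big\{m,\ \lfloor(n-2)/3\rfloor,\ \lfloor\eta^{-4}/C_1\rfloor\big\},$$
where $C_1$ is a large absolute constant. Let $\mathcal S$ be the collection of sets $S\subset\{1,\dots,N\}$ with $N/8\le|S|\le N/2$.

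Put $\rho=\sqrt{N/32}$ and $K=2^{31}$. Appendix A provides vectors $w(S)\in[0,1]^N$, supported on $S$, such that
$$\|w(S)\|=\rho,\qquad w(S)\cdot w(S')\le(1-1/K)\rho^2\quad(S\ne S').\tag{8}$$
Set $b=10K\varepsilon/\rho$. The assumptions of Theorem 2(ii) and the choice of $C_1$ ensure that
$$\varepsilon\le\tfrac16,\qquad N\ge(16K)^4,\qquad b\le\varepsilon/100,\qquad24\,\varepsilon Nb\le1.\tag{9}$$
The last inequality reads $240K\varepsilon^2\sqrt{32N}\le1$. It is the source of the exponent 4. For $k=1,2,3$, define
$$b_1=b_3=b,\qquad b_2=\frac b{2\sqrt N},\qquad a_k=\sqrt{b\,b_k},\qquad q_k=\frac{b_k}{2a_k}.$$
Then $q_k\le\frac12$ and $b_k/q_k^2=4b$.

**Records.** The variables are a clock $s\in\mathbb R$, an auxiliary scalar $y^0$, and $y^1,y^2,y^3\in\mathbb R^N$. Any others are ignored, and $x_0=0$. Put
$$w^1(S)=\mathbf 1_S,\qquad w^2(S)=w^3(S)=w(S),\qquad z^k(S)=a_kw^k(S),\qquad z^0(S)=0.$$
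Stage $k$ will bring $y^k$ from $0$ to approximately $z^k(S)$. Let $B_k(S)$ be the box $\{0\le z\le z^k(S)\}$.

The records are recognized by the following affine functions, whose gradients have norm 1:
$$\nu^0_S(z)=z,\qquad\nu^1_S(z)=\frac{\sum_{i\in S}(z_i-a_1)-\sum_{i\notin S}z_i}{\sqrt N},\qquad\nu^k_S(z)=\frac{w(S)\cdot z}\rho-a_k\rho\quad(k=2,3).$$
One has $\nu_S^k(z^k(S))=0$, and $\nu^k_{S'}\le0$ on $B_k(S)$ for all $S'$. If $S'\ne S$, then (8) and (9) give
$$\nu^1_{S'}(z^1(S))\le-2b_2,\qquad\nu^2_{S'}(z^2(S))\le-\frac{bN^{1/4}}{8K}\le-2b_3,\qquad\nu^3_{S'}\le-10\varepsilon\ \text{ on }B_3(S).\tag{10}$$

**Cost functions.** For $k=1,\dots,4$, let
$$e_k=(4-k)\varepsilon,\qquad\ell_k(s)=-e_ks-\tfrac12k(k-1)\varepsilon,$$
so that $\ell_{k+1}-\ell_k=\varepsilon(s-k)$. For $1\le j\le N$, define the reading terms
$$r_j^1=\tfrac12b_1+\tfrac12y^0,\qquad r_j^k=\underset{S'\in\mathcal S}{M}\Big[b_k\big(1-\tfrac12w_j(S')\big)+\tfrac12\nu^{k-1}_{S'}(y^{k-1})\Big]\quad(k=2,3).$$
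For $k=1,2,3$, define the writing terms and the stage costs
$$W_j^k=b_k(s-k+1)-q_ky_j^k,\qquad\mu_j^k=M(r_j^k,W_j^k),\qquad h_j^k=\ell_k(s)-\tfrac14k\varepsilon+\mu_j^k.$$
Define the penalty
$$\Pi_j=\varepsilon+\underset{S'\in\mathcal S,\ j\notin S'}{M}\ \nu^3_{S'}(y^3).$$
The family is
$$F_0=M(\ell_1,\ell_2,\ell_3,\ell_4),\qquad F_j=M(h_j^1,h_j^2,h_j^3,\Pi_j).$$
These functions are convex and $C^\infty$, with bounded Hessians. Their gradients are convex combinations of vectors of norm at most 1.

**Sampling.** Each $F_j$, $j\ge1$, has probability $1/(4m)$, and $F_0$ has the remaining probability. Let $S$ be the set of sampled indices $j\ge1$. Its size is a sum of $N$ pairwise negatively correlated indicators, with means in $[0.22,0.25]$. By Chebyshev's inequality, with probability at least $9/10$, we have $S\in\mathcal S$ and $F_0$ is sampled. We fix such a sample.

### 5.3 Analysis of the trajectory

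**Proposition 6 (The flow writes the code).** Let $\zeta$ be sufficiently small. Let $x(t)$ solve $\dot x=-\omega^\star(x)$ on $[0,t_*]$, with $x(0)=0$. Suppose that $\|\omega^\star\|\ge\eta$ along the solution, with equality at $t_*$. Then
$$F_j(x(t_*))>F_j(0)\qquad\text{for every }j\in\{1,\dots,N\}\setminus S.$$

Uniqueness of the solution is not required.

*Proof:* Write $e=-\partial_sF_0$. Since $e\ge\|\omega^\star\|>0$, the solution satisfies $s<3+\zeta/\varepsilon$.

*Relevant terms.* Put $\delta=b_2/100$. Consider the region where $0\le s\le25/8$ and each $y^k$ is within distance $\delta$ of $B_k(S)$. There $|\mu_j^k|\le5b\le\varepsilon/20$, so
$$\big|h_j^{k+1}-h_j^k-\varepsilon(s-k-\tfrac14)\big|\le\varepsilon/10.$$
For $j\in S$, (10) also gives $\Pi_j\le-8\varepsilon$, whereas $h_j^3\ge-7\varepsilon$. Consequently, in this region and for $j\in S$:

- $F_j=h_j^k$ when $k-\frac58\le s\le k+\frac18$;
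- only $h_j^{k-1}$ and $h_j^k$ contribute to $F_j$ when $k-1\le s\le k-\frac58$ (only $h_j^1$ if $k=1$).

If, moreover, $y^{k-1}$ is within $\delta$ of $z^{k-1}(S)$, then (10) shows that the argument $S'=S$ dominates in $r_j^k$. Thus, for $j\in S$ and $k=1,2,3$,
$$r_j^k=b_k\big(1-\tfrac12w_j^k(S)\big)+\tfrac12\nu_S^{k-1}(y^{k-1}).\tag{11}$$

Stage 1 starts at $s=0$, and stage $k$ ends at $s=k+\zeta/\varepsilon$ or at time $t_*$. We prove by induction that, at the start of stage $k$,
$$y^i=z^i(S)+o(1)\quad(i<k),\qquad y^i=0\quad(i\ge k).\tag{12}$$
The estimates below keep every $y^i$ within $o(1)$ of its box, and $y^{k-1}$ within $o(1)$ of $z^{k-1}(S)$. They are derived under the fixed margin $\delta$. By the usual continuation argument, they therefore hold throughout the stage when $\zeta$ is small.

*Waiting phase: $s\le k-\frac58$.* Here $F_0=\ell_k$. While $\|y^k\|\le\delta$, one has $W_j^k\le\frac38b_k+\frac\delta2$ and $r_j^k\ge\frac12b_k-\frac\delta2$. Hence $\mu_j^k=r_j^k$ and $\partial_sh_j^k=-e_k$. For $k>1$, also $\partial_sh_j^{k-1}\le-e_{k-1}+b\le-e_k$.

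Every sampled gradient thus has clock component at most $-e_k$. By (1), $\omega^\star=\nabla F_0$, and only the clock moves.

*Writing phase: $k-\frac58\le s\le k+\zeta/\varepsilon$.* We omit the superscript $k$ on $r_j,W_j,\mu_j$ and $w_j=w_j^k(S)$. Here $e\le e_k$, with equality for $s\le k-\zeta/\varepsilon$. Let $\theta_j\in[0,1]$ be the derivative of $M(r_j,W_j)$ with respect to $W_j$.

For $j\in S$, the gradients have the form of Proposition 5, with
$$\delta_j=\theta_jb_k-(e_k-e).$$
The vector $p_j$ has component $-\theta_jq_k$ along $y_j^k$, and component $\frac12(1-\theta_j)\nabla\nu_S^{k-1}$ in the group $y^{k-1}$. Therefore
$$p_i\cdot p_j\ge0,\qquad\|p_j\|^2=\theta_j^2q_k^2+\tfrac14(1-\theta_j)^2\ge\tfrac12q_k^2.$$
The system of Proposition 5 is feasible, since a large multiple of $-\sum_jp_j$ solves it. If $\lambda_j>0$, then
$$\lambda_j\|p_j\|^2\le-p_j\cdot v=\delta_j\le\theta_jb_k.$$
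In particular $\theta_j>0$ and $\lambda_j\le8b$. By (9),
$$e\sum_j\lambda_j\le24\varepsilon Nb\le1,\qquad\|v\|^2=\sum_j\lambda_j\delta_j\le8Nb^2\le1.$$
Proposition 5 applies. The clock increases, $\|\omega^\star\|\ge e/\sqrt2$, and $dy/ds=v$.

Let primes denote derivatives with respect to $s$ along the solution. We have
$$(y_j^k)'=\lambda_j\theta_jq_k\ge0,\qquad(y^{k-1})'=-\tfrac12\sum_i\lambda_i(1-\theta_i)\,\nabla\nu_S^{k-1}.$$
The other components of $y$, including $y_j^k$ for $j\notin S$, are constant. By (11), all the $r_j$ have the same derivative $r'\le0$. The constraints of Proposition 5 read
$$\mu_j'=\theta_jW_j'+(1-\theta_j)r'\le e_k-e,\qquad\text{with equality if }\lambda_j>0.\tag{13}$$

We first show that the previous record barely moves. If $\lambda_j=0$, then $W_j'=b_k>0$. If $\lambda_j>0$, then (13) gives $W_j'\ge0$. Hence $D_j=W_j-r_j$ satisfies $D_j'\ge-r'\ge0$.

Now $r'\ne0$ requires some $j$ with $\lambda_j>0$ and $\theta_j<1$. For this $j$ we have $0<\theta_j<1$, and so $|D_j|\le\zeta$. Therefore
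$$\int(-r')\,ds\le\sum_{j\in S}\int_{\{|D_j|\le\zeta\}}D_j'\,ds\le2N\zeta.$$
Thus $y^{k-1}$ moves by at most $4N\zeta$, and
$$r_j=b_k(1-\tfrac12w_j)+o(1),\qquad D_j=b_k(s-k+\tfrac12w_j)-q_ky_j^k+o(1).$$

We next determine the new record. The variable $y_j^k$ increases only when $\theta_j>0$, which requires $D_j\ge-\zeta$. Since $s\le k+o(1)$, it follows that $0\le y_j^k\le a_kw_j+o(1)$ throughout the phase.

Conversely, $\mu_j=r_j$ at the start of the phase. By (13), $\mu_j$ does not increase before $s=k-\zeta/\varepsilon$. At that value of $s$,
$$b_k-q_ky_j^k-o(1)=W_j\le\mu_j\le b_k(1-\tfrac12w_j)+o(1).$$
Hence $y^k=z^k(S)+o(1)$ from $s=k-\zeta/\varepsilon$ onward. This propagates (12).

*Final design.* For $s\le3-\zeta/\varepsilon$, we have shown that $\|\omega^\star\|\ge\varepsilon/\sqrt2>\eta$. The time $t_*$ thus occurs later, when $y^3=z^3(S)+o(1)$. For $j\notin S$, the set $S$ is one of the sets defining $\Pi_j$, so
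$$F_j(x(t_*))\ge\Pi_j\ge\varepsilon-o(1).$$
On the other hand, $F_j(0)\le-\varepsilon/5+\zeta<0$. ∎

*Proof of Theorem 2(ii):* Since $\mathcal S$ is finite, one value of $\zeta$ serves for every $S$. This fixes $L$. As $F_0(0)=0$ and $F_0\ge-6\varepsilon$, inequality (6) shows that the iteration stops with $T_k\le24/\eta$.

We claim that, for all sufficiently small constant steps, the final design satisfies $F_j(x)>F_j(0)$ for every $j\ge1$ outside $S$. Otherwise, the inequality fails for some fixed $S$ and $j$ along a sequence of steps tending to zero.

The corresponding polygonal interpolations are 1-Lipschitz in time, and their stopping times are bounded. By the Arzelà–Ascoli theorem and the continuity of $\omega^\star$, a subsequence converges to a solution of $\dot x=-\omega^\star(x)$ on some interval $[0,t_*]$. This solution satisfies the assumptions of Proposition 6 and violates its conclusion. The claim follows.

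The conditions $j\notin S$ have total probability at least $N/(8m)$, which is the stated bound. ∎

**Remark 3.** In this test-case the clock has speed at most $6\eta$ and ends near 3. For small steps, the final $T_k$ therefore lies between $1/(4\eta)$ and $24/\eta$. Theorem 2(i) applies with $J=7$, so its term $\ln J$ does not account for the lower bound.

## 6 Conclusion

Under random sampling, a common descent does not need as many operating points as design variables. The dimension can be replaced by $G^2/\eta^2$, where $\eta$ is the stationarity tolerance at which the descent is stopped.

- For convex costs, the lazy MGDA achieves this order for monotone decrease along the entire path. No method does better in the worst case when $n\ge G^2/\eta^2$.
- Nonconvexity multiplies the requirement by $1+c\Delta/\eta^2$, and this factor is necessary.
- For convex costs and small steps, the unmodified MGDA also has a dimension-free guarantee on its final design. Uniformly in $L$, its order is $G^4/\eta^4$, up to logarithms.

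We have not determined whether the factor $\Lambda$ is necessary in small dimension, nor whether the exponent 4 improves when $L$ is bounded in advance. The risk bounds assume independent sampling, and do not cover the deterministic time averages used in [1].

## Appendix A: Construction of the code

We prove (8) by choosing the vectors $w(S)$ one after another. Let $d=|S|\ge N/8\ge9$ and $\chi=2^{-15}$. Draw $v$ uniformly in $[\frac12,1]^S$, and extend it by zero. Then $\rho\le\|v\|\le\sqrt d$.

Let $u$ be the unit direction of a previously chosen vector. If $\|v/\|v\|-u\|\le\chi$, then $v$ lies in one of at most $1+1/\chi$ balls of radius $2\chi\sqrt d$, centred on the segment $[0,\sqrt d\,u]$. Each ball meets $\mathbb R^S$ in a set of $d$-dimensional volume at most $(2\chi\sqrt{2\pi e})^d$. It therefore has probability at most $(17\chi)^d\le2^{-10d}$.

There are at most $2^N\le2^{8d}$ previous vectors. The total probability of these events is at most $2^{16-2d}<1$. Some $v$ thus has a direction at distance more than $\chi$ from all previous directions. The vector $w(S)=\rho v/\|v\|$ lies in $[0,1]^N$ and satisfies (8), since $\chi^2/2=1/K$. ∎
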